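# Minimax rates for estimating the center of an arbitrarily truncated spherical distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately a sphere of $\mathbb R^d$, $d\ge2$, can be fitted to $n$ points with radial noise, when neither the law of the noise nor the observed part of the sphere is known. Suppose that the second moments of the distance to the center and of its inverse add up to at most $M$, and that the observed part is any measurable set of relative area at least $1/M$, with $M$ large enough. Then the minimax quadratic risk is of order $n^{-1/3}$. For a given radial law and $M$ large enough, the rate $1/n$ is attainable uniformly in the truncation if and only if this law is not a Gamma law of shape at least $d$. Under sixth moment bounds, if the Hessian of the least squares criterion is bounded below by a small $\lambda\ge0$, the minimax risk is of order $\min\{n^{-1/3},1/(n\lambda^2)\}$.

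**Keywords.** Sphere fitting, Unknown truncation, Minimax lower bound, Singular information.

## 1. Introduction

A sensor pointed at a spherical object records only a part of its surface, and this part is usually unknown. The standard way to recover the center and the radius is geometric least squares, computed for instance by the backfitting iterations of Landau [11] and of Brazey and Portier [2]. Godichon-Baggioni and Portier [6] obtained convergence results for truncated spheres in the model
$$X=\mu+R\,U,\tag{1.1}$$
where $U$ is uniform on a measurable subset $\Omega$ of the unit sphere and $R>0$ is independent of $U$. They estimate $\theta=(\mu,r^\star)$, with $r^\star=\mathbb E[R]$, by an averaged projected Robbins-Monro algorithm applied to
$$G(z,a)=\tfrac12\,\mathbb E\big[(\|X-z\|-a)^2\big].$$
They prove a central limit theorem and a bound $C/n$ on the quadratic risk. These results need a twelfth moment, local convexity conditions on $G$, and a suitable compact set around $\theta$ on which to project. The constant $C$ depends on the law of $X$.

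One may ask whether the convexity conditions are only a weakness of least squares, so that another method would reach the rate $1/n$ on the whole model. The aim of this work is to answer this question. We show that no method does, and that the best uniform rate is $n^{-1/3}$. The obstruction comes from Gamma radial laws, and from them only. For any other radial law with finite moments of orders $\pm2$, we obtain the rate $1/n$ with no convexity condition and no prior localization of $\theta$. We also find how the minimax risk depends on the smallest eigenvalue of the Hessian of $G$.

The main tool is a stability inequality. Seen from a point $z\ne\mu$, the distance and the direction of $X$ are never independent. For $\|z-\mu\|$ bounded, their dependence is at least of order $\|z-\mu\|^3$, and an explicit example shows that the exponent $3$ cannot be lowered.

To our knowledge, no minimax result was available for (1.1) under arbitrary truncation. Capitao-Miniconi and Gassiat [3] obtain almost parametric rates in a different model, where the noise is additive with independent coordinates. Errors of order $n^{-1/6}$ caused by singular information are known in parametric families, in particular the skew-normal one (see Hallin and Ley [7]). A gap between pointwise and uniform rates is known for finite mixtures (Heinrich and Kahn [8]). The difficulty here is to bound the order of the singularity over two nuisance laws which have no smoothness. The role of the Gamma law recalls the theorem of Lukacs [12], which we do not use.

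Several of our devices are borrowed. Estimating a parameter by minimizing a distance from independence goes back to Manski [13], and our distance is of the type studied in [1]. Random truncation sets were used for lower bounds on truncated Gaussian laws in [4, 10]. Gaining regularity by integrating a functional equation is a classical method, see Járai [9].

Section 2 describes the model and the example behind the lower bounds. The estimators and the stability inequality are presented in Section 3, and the minimax rates in Section 4. The proofs are gathered in two appendices.

## 2. Framework and assumptions

Let $d\ge2$ and let $\sigma$ be the uniform probability on the unit sphere of $\mathbb R^d$. We observe independent copies $X_1,\dots,X_n$ of a vector of the form (1.1), where $R>0$ and the unit vector $U$ are independent. Fix $p\ge2$ and $M\ge2$.

- **Assumption [H1].** $\mathbb E[R^p+R^{-p}]\le M$.
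- **Assumption [H2].** $U$ has a density bounded by $M$ with respect to $\sigma$.

For $p=2$, [H1] is the uniform version of Assumptions [A1] and [A2] of [6].

Let $\mathcal P$ be the set of laws of $X$ satisfying [H1] and [H2], with $\mu\in\mathbb R^d$ arbitrary. By Lemma A.1 below, $\theta$ is determined by the law. Let $\mathcal T\subset\mathcal P$ be the set of truncated spherical laws, for which $R$ has a bounded density and $U$ is uniform on a Borel set $\Omega$ with $\sigma(\Omega)\ge1/M$. Our upper bounds hold on $\mathcal P$ and our lower bounds on $\mathcal T$.

For $\mathcal Q\subset\mathcal P$, the minimax risk is
$$\mathcal R_n(\mathcal Q)=\inf_{\theta_n}\ \sup_{P\in\mathcal Q}\ \mathbb E_P\|\theta_n-\theta\|^2,$$
where the infimum is over all estimators.

The Hessian of $G$ at $\theta$ is
$$\Gamma_\theta=\begin{pmatrix}I_d-\beta\,(I_d-\mathbb E[UU^T])&\mathbb E[U]\\ \mathbb E[U]^T&1\end{pmatrix},\qquad\beta=\mathbb E[R]\,\mathbb E[R^{-1}],$$
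and Assumption [A4] of [6] states that it is positive definite. We write $\mathcal P_\lambda$ and $\mathcal T_\lambda$ for the subclasses where $\lambda_{\min}(\Gamma_\theta)\ge\lambda$. We write $\mathcal T(\nu)$ for the subclass of $\mathcal T$ where $R$ has law $\nu$.

The Gamma law $\mathcal G(k,\kappa)$, of shape $k$ and rate $\kappa>0$, has density proportional to $\rho^{k-1}e^{-\kappa\rho}$. A set $\mathcal N$ of laws on $(0,\infty)$ satisfying [H1] is called *regular* if it is weakly closed and contains no Gamma law of shape $k\ge d$.

**Example 2.1.** Fix a unit vector $e$, and let $k\ge d$, $\kappa>0$ and $\delta,\tau\in[0,1]$. For $x\in\mathbb R^d$, let $y$ be its distance to the line $\mathbb Re$, and set
$$\rho_\pm=\|x\mp\delta e\|,\qquad s_\pm=\langle e,x\mp\delta e\rangle/\rho_\pm.$$
Consider the two densities
$$q_\pm(x)\ \propto\ y^{k-d}\,\rho_\pm^{\tau}\,\exp\big(-\kappa\rho_\pm\mp\kappa\delta s_\pm\big).\tag{2.1}$$
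Under $q_\pm$, the vector $X$ has the form (1.1) with center $\pm\delta e$ and $R\sim\mathcal G(k+\tau,\kappa)$. The density of $U$ is proportional to $(1-s^2)^{(k-d)/2}\exp(\mp\kappa\delta s)$, where $s=\langle e,u\rangle$.

The reflection in $e^\perp$ exchanges $q_+$ and $q_-$, so their normalizing constants are equal. With $f(t)=\|x-te\|$, we obtain
$$\log\frac{q_+}{q_-}=\tau\log\frac{\rho_+}{\rho_-}-\kappa E,\qquad E=f(\delta)-f(-\delta)-\delta\big(f'(\delta)+f'(-\delta)\big).\tag{2.2}$$
The term $E$ is the error of the trapezoidal rule for $\int_{-\delta}^\delta f'$. When $\tau=0$, the centers are therefore $2\delta$ apart while the densities differ only at order $\delta^3$.

For $\delta=\tau=0$ and $k=d$, this is the complete sphere with density proportional to $\exp(-\kappa\|x\|)$. Then $\beta=d/(d-1)$, which is exactly the threshold given in [6] for [A4].

## 3. The estimators

For $z\in\mathbb R^d$, set $\rho_z=\|X-z\|$ and $u_z=(X-z)/\rho_z$. Let $P_n$ be the empirical measure. Let $\mathcal B_n$ be the closed ball of radius $M+1$ centered at the sample mean $\overline X_n$.

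### 3.1. The minimum dependence estimator

For a probability $P$ on $\mathbb R^d$, define
$$\Delta_P(z)=\sup_{B,C}\big|P(B\cap C)-P(B)P(C)\big|.$$
Here $B$ ranges over the closed balls centered at $z$, and $C$ over the cones $\{x:\langle v,x-z\rangle\le t\|x-z\|\}$ with $\|v\|=1$ and $t\in\mathbb R$. For $P\in\mathcal P$ we have $\Delta_P(\mu)=0$.

Let $\widehat\mu_n$ minimize $\Delta_{P_n}$ over $\mathcal B_n$. The minimum exists because $\Delta_{P_n}$ takes finitely many values. We set
$$\widehat\theta_n=\Big(\widehat\mu_n,\ \frac1n\sum_{i=1}^n\|X_i-\widehat\mu_n\|\Big).\tag{3.1}$$
All our upper bounds rest on the following inequality.

**Proposition 3.1.** *Let $K>0$.*

*(i) There is $c>0$ such that $\Delta_P(z)\ge c\,\|z-\mu\|^3$ for all $P\in\mathcal P$ and all $z$ with $\|z-\mu\|\le K$.*

*(ii) If $\mathcal N$ is regular, there is $c_{\mathcal N}>0$ such that $\Delta_P(z)\ge c_{\mathcal N}\|z-\mu\|$ for all $P\in\mathcal P$ with radial law in $\mathcal N$ and all $z$ with $\|z-\mu\|\le K$.*

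*Proof.* See Appendix A. ∎

### 3.2. Adding the least squares conditions

Minimizing the empirical version of $G$ over the radius gives $V_n(z)=\frac12\operatorname{Var}_{P_n}(\rho_z)$. For $z$ different from the data points, set
$$J_n(z)=\Delta_{P_n}(z)+\|\nabla V_n(z)\|+\max\big\{0,-\lambda_{\min}(\nabla^2V_n(z))\big\}.$$
Let $\widetilde\mu_n$ minimize $J_n$, up to $1/n$, over $\mathcal B_n\setminus\{X_1,\dots,X_n\}$. Define $\widetilde\theta_n$ from $\widetilde\mu_n$ as in (3.1). This estimator does not use the value of $\lambda$.

Both criteria are semi-algebraic functions of $(z,X_1,\dots,X_n)$. The estimators can therefore be chosen semi-algebraic, hence measurable [5, Chapter 6].

## 4. Minimax properties

The proofs of the three theorems are in Appendix B. Constants never depend on $n$ or $\lambda$, and all bounds hold for every $n\ge1$. We begin with the upper bounds.

**Theorem 4.1.** *Let $p\ge2$. There is a constant $C$ such that*
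$$\sup_{P\in\mathcal P}\mathbb E_P\|\widehat\theta_n-\theta\|^2\le C\,n^{-1/3}.$$
*Moreover, if $\mathcal N$ is regular, there is $C_{\mathcal N}$ such that $\mathbb E_P\|\widehat\theta_n-\theta\|^2\le C_{\mathcal N}/n$ for all $P\in\mathcal P$ with radial law in $\mathcal N$.*

The second bound has the rate of [6, Theorem 4.3]. It needs two moments instead of twelve and no convexity assumption, and it is uniform in $\Omega$. The next theorem shows that the Gamma laws have to be excluded, even when the radial law is known. The condition $k>p$ only says that the moments in [H1] are finite.

**Theorem 4.2.** *Let $p\ge2$ and $\nu=\mathcal G(k,\kappa)$, with $k\ge d$ and $k>p$. For $M$ large enough, depending on $d,p,k,\kappa$, there is $c>0$ such that*
$$\mathcal R_n(\mathcal T(\nu))\ge\begin{cases}c\,n^{-1/3}&\text{if }k>4,\\ c\,n^{-1/2}&\text{if }k\le4.\end{cases}$$

Since $R/r^\star$ has variance $1/k$, the slow rate occurs at arbitrarily small relative noise levels, provided $M$ is large accordingly. Combining the two theorems gives our main result.

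**Corollary 4.1.** *Let $p\ge2$.*

*(i) For $M$ large enough, depending on $d$ and $p$, there are $c,C>0$ such that*
$$c\,n^{-1/3}\le\mathcal R_n(\mathcal T)\le\mathcal R_n(\mathcal P)\le C\,n^{-1/3}.$$

*(ii) Let $\nu$ have a bounded density and finite moments of orders $\pm p$. For $M$ large enough, depending on $d,p,\nu$, we have $\mathcal R_n(\mathcal T(\nu))=O(1/n)$ if and only if $\nu$ is not a Gamma law of shape at least $d$.*

Finally, we quantify the role of Assumption [A4].

**Theorem 4.3.** *Let $p\ge6$ and let $M$ be large enough, depending on $d$ and $p$. There are $\lambda_0,c,C>0$ such that for all $\lambda\in[0,\lambda_0]$,*
$$c\min\Big\{\frac1{n^{1/3}},\frac1{n\lambda^2}\Big\}\le\mathcal R_n(\mathcal T_\lambda)\le\sup_{P\in\mathcal P_\lambda}\mathbb E_P\|\widetilde\theta_n-\theta\|^2\le C\min\Big\{\frac1{n^{1/3}},\frac1{n\lambda^2}\Big\}.$$

On $\mathcal T_\lambda$, the limit covariance $\Gamma_\theta^{-1}\Sigma\Gamma_\theta^{-1}$ of [6, Theorem 4.4] has trace $O(\lambda^{-2})$. Theorem 4.3 shows that, for $n\ge\lambda^{-3}$, no estimator improves on this order in the worst case.

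**Remark 4.1.** All the lower bounds are proved for the center alone. The laws used for Theorem 4.3 satisfy all four Assumptions [A1] to [A4] of [6], and $R$ has moments of every positive order under them. This does not contradict [6], where the law is fixed and the projection set is adapted to it.

## 5. Conclusion

Under arbitrary measurable truncation, the parametric rate of [6] extends to every radial law satisfying [H1], except the Gamma laws of shape at least $d$. Because of these laws, the minimax risk over the model is of order $n^{-1/3}$.

Some questions remain. Our estimators are not recursive, and the constants of Proposition 3.1 come from a compactness argument. The sets used in the lower bounds are unions of many thin belts, so these bounds say nothing about classes of regular truncations. Lastly, for a known Gamma law with $d\le k\le4$, we only locate the risk between $n^{-1/2}$ and $n^{-1/3}$.

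## Appendix A. Identifiability and proof of Proposition 3.1

Given a unit vector $v$, we represent $X$ by the point $(x,y)$, where $x=\langle v,X-\mu\rangle$ and $y$ is the distance from $X$ to the line $\mu+\mathbb Rv$. By [H2], this point lies almost surely in the half-plane $\mathbb H=\{y>0\}$.

**Lemma A.1.** *Let $P\in\mathcal P$, $z\ne\mu$ and $v=(z-\mu)/\|z-\mu\|$. Then $\rho_z$ and $\langle v,u_z\rangle$ are not independent.*

*Proof.* Suppose that they are, and rescale so that $\|z-\mu\|=1$. A point of $\mathbb H$ forms a triangle with $(0,0)$ and $(1,0)$. Let $\rho,\tilde\rho$ be its distances to these two vertices, and $\alpha,\tilde\alpha$ the interior angles at them. Then $\rho$ is independent of $\alpha$, and $\tilde\rho$ is independent of $\tilde\alpha$.

Any two of these four functions are local coordinates on $\mathbb H$, except for the pairs $(\rho,\tilde\alpha)$ and $(\tilde\rho,\alpha)$ on the half-circle $\mathcal C=\{\alpha+\tilde\alpha=\pi/2\}$. Each level curve of the four functions meets $\mathcal C$ at most once.

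**Step 1: densities.** By [H2], $\alpha$ has a density. For fixed $\rho$, the smooth maps $\alpha\mapsto\tilde\rho$ and $\alpha\mapsto\tilde\alpha$ have at most one critical point. So $\tilde\rho$ and $\tilde\alpha$ have densities. As they are independent, $(x,y)$ has a density $q$, and
$$\sqrt q=g(\rho)h(\alpha)=\tilde g(\tilde\rho)\tilde h(\tilde\alpha)\quad\text{a.e.},\tag{A.1}$$
with four nonnegative, locally square integrable factors.

**Step 2: continuity.** Fix $\rho_0>0$. Choose a smooth $\chi$ with $\int h\chi\neq0$, supported in a compact interval of angles over which the circle $\rho=\rho_0$ avoids $\mathcal C$. For almost every $\rho$ near $\rho_0$,
$$g(\rho)\int h\chi=\int\tilde g(\tilde\rho(\rho,\alpha))\,\tilde h(\tilde\alpha(\rho,\alpha))\,\chi(\alpha)\,d\alpha.$$
The derivatives $\partial_\alpha\tilde\rho$ and $\partial_\alpha\tilde\alpha$ do not vanish in this region. By the Cauchy-Schwarz inequality, the right side is bounded, uniformly in $\rho$, by a constant times the product of local $L^2$ norms of $\tilde g$ and $\tilde h$. Approximating $\tilde g$ and $\tilde h$ in $L^2$ by continuous functions, we see that it is continuous in $\rho$.

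Integrating along rays instead of circles gives the same conclusion for $h$, and the other two factors are treated symmetrically. So all factors have continuous versions, and (A.1) holds everywhere.

**Step 3: positivity.** Suppose that $h$ has a zero. Then it has a zero $\alpha_0$ which is a limit of points where $h>0$. On the ray $\alpha=\alpha_0$, choose an open segment which avoids $\mathcal C$ and on which $g>0$. Each point of this segment is a zero of $q$ and a limit of points where $q>0$.

By continuity, one of $\tilde g(\tilde\rho)$ and $\tilde h(\tilde\alpha)$ vanishes on a subsegment. Since $\tilde\rho$ and $\tilde\alpha$ have nonzero derivatives along the segment, $\tilde g$ or $\tilde h$ vanishes on an open interval. Then $q$ vanishes near a point of the segment, a contradiction.

The same argument on an arc of a circle shows that $g>0$. Thus all four factors are positive, and their logarithms satisfy
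$$A(\rho)+B(\alpha)=\tilde A(\tilde\rho)+\tilde B(\tilde\alpha).\tag{A.2}$$
These four functions are smooth. Indeed, integrate (A.2) against a test function $\chi(\alpha)$ of integral $1$, supported as in Step 2. Taking $\tilde\rho$ and $\tilde\alpha$ as variables in the two integrals on the right moves the dependence on $\rho$ into smooth kernels. So $A$ is smooth, and likewise the others.

**Step 4: solving (A.2).** On $\mathcal C$, the gradients of $\rho$ and $\tilde\alpha$ are parallel, and orthogonal to those of $\alpha$ and $\tilde\rho$. The gradient of (A.2) therefore splits on $\mathcal C$ into
$$\nabla[A(\rho)]=\nabla[\tilde B(\tilde\alpha)],\qquad\nabla[B(\alpha)]=\nabla[\tilde A(\tilde\rho)].$$
Along $\mathcal C$ we have $\rho=\sin\tilde\alpha$ and $\tilde\rho=\sin\alpha$. Hence, up to additive constants,
$$\tilde B=A\circ\sin,\qquad B=\tilde A\circ\sin\qquad\text{on }(0,\pi/2).\tag{A.3}$$

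Set $a=A\circ\exp$, $\tilde a=\tilde A\circ\exp$ and $w=-\log\sin(\alpha+\tilde\alpha)$. By the law of sines, $\rho=e^w\sin\tilde\alpha$ and $\tilde\rho=e^w\sin\alpha$. For acute $\alpha$ and $\tilde\alpha$, (A.2) becomes
$$a(\log\sin\tilde\alpha+w)-a(\log\sin\tilde\alpha)=\tilde a(\log\sin\alpha+w)-\tilde a(\log\sin\alpha).$$
There is no additive constant, because both sides vanish on $\mathcal C$. Dividing by $w$ and extending to $\mathcal C$ by continuity gives
$$\int_0^1a'(\log\sin\tilde\alpha+tw)\,dt=\int_0^1\tilde a'(\log\sin\alpha+tw)\,dt.$$
Both $w$ and its gradient vanish on $\mathcal C$. Differentiating in $\tilde\alpha$ at a point of $\mathcal C$, with $\alpha$ fixed, yields $a''(\log\sin\tilde\alpha)=0$. Thus $a'$ equals a constant $m$ on $(-\infty,0)$. The last identity, taken on $\mathcal C$, shows that $\tilde a'=m$ there too.

By (A.3), $B$ and $\tilde B$ both equal $m\log\sin$ on $(0,\pi/2)$, up to constants. Since $\rho\sin\alpha=\tilde\rho\sin\tilde\alpha$, equation (A.2) now reads
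$$A(\rho)-m\log\rho=\tilde A(\tilde\rho)-m\log\tilde\rho+\text{const}$$
on the strip $0<x<1$. On this strip $(\rho,\tilde\rho)$ are local coordinates and $\rho$ takes every positive value. So $A'(\rho)=m/\rho$ on $(0,\infty)$. The density of $\rho$ is then a power function on $(0,\infty)$, which is not integrable. ∎

### Proof of Proposition 3.1

Take $\mu=0$. If (i) or (ii) fails, there is a sequence of laws $P$ and points $z=\delta v$, with $\|v\|=1$ and $0<\delta\le K$, such that $\varepsilon:=\Delta_P(z)$ satisfies
$$\varepsilon=o(\delta^3)\ \text{ in case (i)},\qquad\varepsilon=o(\delta)\ \text{ in case (ii)}.$$
We omit the index of the sequence and pass to subsequences freely.

By [H1] and [H2], we may assume that the laws of $R$ and $U$ converge weakly to laws satisfying the same assumptions, and that $\delta$ and $v$ converge. Suppose that $\lim\delta>0$. The limit law of $X$ has no atom, so the joint law of $(\rho_z,\langle v,u_z\rangle)$ converges. Its limit is a product because $\varepsilon\to0$, and this contradicts Lemma A.1. Hence $\delta\to0$, and
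$$\eta:=\varepsilon/\delta+\delta^3\longrightarrow0.$$

Let $a$ be the law of $R$ on $I=(0,\infty)$ and $b$ the law of $\langle v,U\rangle$ on $J=(-1,1)$. Their limits $a_\infty$ and $b_\infty$ are probabilities on $I$ and $J$, and by [H2]
$$b_\infty(ds)\le C(1-s^2)^{(d-3)/2}\,ds.\tag{A.4}$$
We identify $\mathbb H$ with $I\times J$ through $x=\rho s$ and $y=\rho\sqrt{1-s^2}$. Then
$$D:=\partial_x=s\,\partial_\rho+\frac{1-s^2}\rho\,\partial_s,\qquad\rho^2\,d\rho\,ds=y\,dx\,dy.$$
Let $T$ be the push-forward by $(x,y)\mapsto(x-\delta,y)$. Writing $s_z=\langle v,u_z\rangle$, the law of $(\rho_z,s_z)$ is $T(a\otimes b)$.

**Conventions.** A sequence of smooth functions is *tame* if each derivative, including that of order $0$, is bounded on compact sets uniformly along the sequence. For a sequence of distributions $F$ and positive numbers $t$, we write $F=O(t)$ if for each compact set there are $C$ and $l$ such that
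$$|F(\chi)|\le Ct\,\|\chi\|_{C^l}$$
along the sequence, for all test functions $\chi$ supported in this set.

This property is preserved by differentiation, by multiplication by tame functions, by tensor products with $O(1)$ sequences, and by testing in some of the variables. We also use the following two facts.

- If $F=O(t)$ on $\mathbb H$, then $TF-F=O(\delta t)$. The same holds for $T\otimes T$ on $\mathbb H^2$.
- On an interval, $F'=O(t)$ implies $F=F(\chi_0)+O(t)$, for any fixed test function $\chi_0$ of integral $1$.

The first follows from the mean value theorem applied to the test function. For the second, write $\chi-(\int\chi)\chi_0$ as the derivative of a test function.

**Step 1: $a$ and $b$ are within $O(\eta)$ of smooth positive densities.** Let $\psi\in C_c^\infty(I)$ and $\varphi\in C^\infty([-1,1])$. Hoeffding's covariance identity and Taylor's formula give
$$|\operatorname{Cov}(\psi(\rho_z),\varphi(s_z))|\le\varepsilon\,\|\psi'\|_{L^1}\|\varphi'\|_{L^1},\tag{A.5}$$
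$$\begin{aligned}\mathbb E[\psi(\rho_z)\varphi(s_z)]={}&a(\psi)b(\varphi)-\delta\Big[a(\psi')\,b(s\varphi)+a(\psi/\rho)\,b\big((1-s^2)\varphi'\big)\Big]\\&+\sum_{j=2}^3\frac{(-\delta)^j}{j!}(a\otimes b)\big(D^j(\psi\varphi)\big)+O\big(\delta^4\|\psi\|_{C^4}\|\varphi\|_{C^4}\big).\end{aligned}\tag{A.6}$$
The last constant depends only on a compact set containing the support of $\psi$.

Take $\varphi(s)=s-\mathbb E[s_z]$, so that the left side of (A.6) is the covariance in (A.5). Since $\|u_z-U\|\le2\delta/R$, we have $b(\varphi)=O(\delta)$. Moreover, $b(s\varphi)$ tends to the variance of $b_\infty$, which is positive by (A.4). Dividing (A.6) by $\delta\,b(s\varphi)$ and letting $\psi$ vary, we obtain
$$a'=w_0\,a+\delta\,\mathcal Aa+O(\eta).\tag{A.7}$$
Here $w_0$ is tame, and $\mathcal A$ is a differential operator of order at most $3$ with tame coefficients.

In particular $a'=w_0a+O(\eta+\delta)$. Suppose that $a'=wa+O(\eta+\delta^j)$ for some tame $w$. Repeated differentiation gives $\mathcal Aa=\bar wa+O(\eta+\delta^j)$ with $\bar w$ tame. Then (A.7) gives
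$$a'=(w_0+\delta\bar w)\,a+O(\eta+\delta^{j+1}).$$
Since $\delta^3\le\eta$, two iterations lead to $a'=wa+O(\eta)$ with $w$ tame.

If $W$ is a tame primitive of $w$, then $(e^{-W}a)'=O(\eta)$, so that $a=c\,e^W+O(\eta)$ for some sequence of constants $c$. Testing against a $\chi\ge0$ with $a_\infty(\chi)>0$ shows that $c$ is eventually bounded above and away from zero. Therefore
$$a=\rho^2e^{A(\rho)}+O(\eta)\quad\text{with $A$ tame}.$$
By the Arzelà-Ascoli theorem, $a_\infty$ has a positive density.

We can thus choose $\psi_0,\psi_1\in C_c^\infty(I)$ with $a_\infty(\psi_0)=1$, $a_\infty(\psi_1)=0$ and $a_\infty(\psi_1/\rho)\ne0$. Set
$$\psi=\psi_1-\frac{\mathbb E[\psi_1(\rho_z)]}{\mathbb E[\psi_0(\rho_z)]}\,\psi_0.$$
Then $\mathbb E[\psi(\rho_z)]=0$, hence $a(\psi)=O(\delta)$, and $a(\psi/\rho)$ has a nonzero limit. Now let $\varphi\in C_c^\infty(J)$ vary in (A.5) and (A.6). After division by $\delta\,a(\psi/\rho)(1-s^2)$, we obtain an equation of the form (A.7) for $b$. The same argument gives
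$$b=e^{B(s)}+O(\eta)\quad\text{with $B$ tame}.$$

**Step 2: an equation for $L=A(\rho)+B(s)$.** Let $S$ exchange the two $s$ variables in $(I\times J)^2$, and set
$$\Xi(Q)=(\mathrm{Id}-S)(Q\otimes Q).$$
This map vanishes on product measures. Let $Q_0=a\otimes b$ and $Q_1=\rho^2e^L$. By Step 1, the distribution $Q_0\otimes Q_0-Q_1\otimes Q_1$ is $O(\eta)$, and it is invariant under $S$. Hence
$$\Xi(TQ_0)-\Xi(TQ_1)=(\mathrm{Id}-S)(T\otimes T-\mathrm{Id})(Q_0\otimes Q_0-Q_1\otimes Q_1)=O(\delta\eta).$$

The difference between $TQ_0$ and the product of its marginals has a distribution function bounded by $\varepsilon$. It is therefore $O(\varepsilon)$, and so is $\Xi(TQ_0)$. Since $\varepsilon\le\delta\eta$, the function $q=TQ_1=\rho^2e^{L(x+\delta,y)}$ satisfies
$$q(\rho,s)\,q(\rho',s')-q(\rho,s')\,q(\rho',s)=O(\delta\eta).$$

Call these two products $\xi$ and $\zeta$. We have
$$\log\xi-\log\zeta=(\xi-\zeta)\int_0^1\frac{dt}{t\xi+(1-t)\zeta},$$
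and the last factor is tame. So $\log\xi-\log\zeta=O(\delta\eta)$. Applying $\partial_\rho\partial_s$ and testing in $(\rho',s')$ gives $\partial_\rho\partial_s\log q=O(\delta\eta)$.

Set $\Lambda=\rho^2\partial_\rho\partial_s$ and expand $L(x+\delta,y)$ to third order in $\delta$. The remainder is $\delta^4$ times a tame function, and $\Lambda L=0$. We obtain
$$\Lambda\Big(DL+\frac\delta2D^2L+\frac{\delta^2}6D^3L\Big)=O(\eta).\tag{A.8}$$

**Step 3: the first order, and proof of (ii).** Call a function *additive* if it has the form $F=F_1(\rho)+F_2(s)$. For such a function,
$$\Lambda DF=\rho^2F_1''(\rho)-\big((1-s^2)F_2'(s)\big)',\qquad\text{so that}\qquad\Lambda^2DF=0.\tag{A.9}$$
Let $\mathcal E$ be the space of additive functions
$$\ell=c_0-\kappa\rho+m\log y+\gamma\operatorname{artanh}s,\qquad c_0,\kappa,m,\gamma\in\mathbb R.$$
For $\ell\in\mathcal E$, the function $D\ell=-\kappa s+\gamma/\rho$ is again additive. We need the following fact.

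(∗) *If $F$ is tame and additive and $\Lambda DF=O(t)$, then $F=\ell+O(t)$ for some sequence $\ell\in\mathcal E$ with bounded coefficients.*

To see this, test the first identity of (A.9) in one variable at a time. This gives $\rho^2F_1''=-m+O(t)$ and $((1-s^2)F_2')'=-m+O(t)$, with the same constant $m$. Integrate each equation twice. All the constants are bounded, because they are integrals of tame functions against fixed test functions.

By (A.8) and (∗), we have $L=\ell+O(\eta+\delta)$. We may assume that $\ell$ converges to some $\ell_\infty\in\mathcal E$, with coefficients $\kappa_\infty,m_\infty,\gamma_\infty$. As $L$ is tame, it converges to $\ell_\infty$ locally uniformly. So $a_\infty\otimes b_\infty$ has a density proportional to
$$\rho^{m_\infty+2}e^{-\kappa_\infty\rho}\,(1+s)^{(m_\infty+\gamma_\infty)/2}(1-s)^{(m_\infty-\gamma_\infty)/2}.$$
Integrability forces $\kappa_\infty>0$, and (A.4) forces $m_\infty-|\gamma_\infty|\ge d-3$. Thus $a_\infty$ is a Gamma law of shape $m_\infty+3\ge d$. In case (ii) we have $a_\infty\in\mathcal N$, which is a contradiction.

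**Step 4: the third order, and proof of (i).** Now $\eta=o(\delta^2)$, so that $L=\ell+O(\delta)$. The function $L+\frac\delta2D\ell$ is tame and additive. By (A.8),
$$\Lambda D\Big(L+\frac\delta2D\ell\Big)=\Lambda\Big(DL+\frac\delta2D^2L\Big)+O(\delta^2)=O(\delta^2).$$
A second use of (∗) gives a sequence $\ell^\sharp\in\mathcal E$ such that
$$L=\ell^\sharp-\frac\delta2D\ell+O(\delta^2).$$

Apply $\Lambda$ to (A.8). Since $L$ and $D\ell^\sharp$ are additive, (A.9) gives $\Lambda^2DL=0$ and $\Lambda^2D^2\ell^\sharp=0$. What remains is
$$\Big(-\frac14+\frac16\Big)\delta^2\,\Lambda^2D^3\ell=O(\eta+\delta^3).$$
Dividing by $\delta^2$ and passing to the limit yields $\Lambda^2D^3\ell_\infty=0$. But a direct computation gives
$$D^3\ell=\frac{3\kappa s(1-s^2)}{\rho^2}+\frac{\gamma(3s^2-1)}{\rho^3},\qquad\Lambda^2D^3\ell=36\Big(-\kappa s+\frac\gamma\rho\Big).$$
Hence $\kappa_\infty=0$, which contradicts Step 3. ∎

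## Appendix B. Proofs of the results of Section 4

### Proof of Theorem 4.1

Let $Z_n$ be the supremum of $|P_n-P|$ over all the balls and cones of Section 3.1, for all $z$, and over their pairwise intersections. These sets form a semi-algebraic family, hence a Vapnik-Chervonenkis class [5, Chapter 5]. For such a class, $\mathbb E[Z_n^2]\le C/n$ uniformly in $P$ [14, Theorems 2.6.7 and 2.14.1]. Moreover,
$$\sup_z|\Delta_{P_n}(z)-\Delta_P(z)|\le3Z_n.$$

Let $E_n=\{\|\overline X_n-\mathbb EX\|\le1\}$, and note that $\|\mathbb EX-\mu\|\le\mathbb E[R]\le M$. Outside $E_n$, every $z\in\mathcal B_n$ satisfies
$$\|z-\mu\|\le(2M+2)\,\|\overline X_n-\mathbb EX\|.$$
So the complement of $E_n$ contributes at most $C/n$ to the risk of any estimator of $\mu$ with values in $\mathcal B_n$.

On $E_n$, we have $\mu\in\mathcal B_n$ and $\|\widehat\mu_n-\mu\|\le K:=2M+2$. Hence
$$\Delta_P(\widehat\mu_n)\le\Delta_{P_n}(\mu)+3Z_n\le6Z_n.$$
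Proposition 3.1 gives $\|\widehat\mu_n-\mu\|^2\le CZ_n^{2/3}$ in general, and $\|\widehat\mu_n-\mu\|^2\le C_{\mathcal N}Z_n^2$ in the regular case. Taking expectations proves both bounds for the center.

The error on the radius is at most $\|\widehat\mu_n-\mu\|+|P_nR-r^\star|$, and the last term has mean square at most $M/n$. ∎

### Two lemmas for the lower bounds

Let $\mathfrak h^2=\int(\sqrt{q_+}-\sqrt{q_-})^2$, where $q_\pm$ are given by (2.1).

**Lemma B.1.** *With constants that do not depend on $\delta,\tau\in[0,1]$:*

*(i) if $\tau=0$, $j\in\{1,2\}$ and $k>2j$, then $\mathfrak h^2\le C\delta^{2+2j}$;*

*(ii) if $k>6$, then $\mathfrak h^2\le C(\tau^2\delta^2+\delta^6)$.*

*Proof.* For $a\ge b>0$ we have $(\sqrt a-\sqrt b)^2\le a\min\{1,\log^2(a/b)\}$. By the symmetry between $q_+$ and $q_-$,
$$\mathfrak h^2\le2\int q_+\min\{1,\log^2(q_+/q_-)\}.$$

In (2.2) we always have $|E|\le4\delta$, because $|f'|\le1$. If $\rho_+\ge4\delta$, then $f\ge\rho_+/2$ on $[-\delta,\delta]$. Since $|f'''|\le3/f^2$, the error bound for the trapezoidal rule then gives $|E|\le C\delta^3/\rho_+^2$. In both cases,
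$$|E|\le C\delta^{1+j}\rho_+^{-j}\qquad(j=1,2).$$
Under $q_+$ the variable $\rho_+$ has law $\mathcal G(k+\tau,\kappa)$, whose moment of order $-2j$ is bounded when $k>2j$. This proves (i).

For (ii), we use in addition that $|\log(\rho_+/\rho_-)|\le4\delta/\rho_+$ when $\rho_+\ge4\delta$, and that $\mathbb P(\rho_+<4\delta)\le(4\delta)^6\,\mathbb E[\rho_+^{-6}]$. ∎

Under $q_\pm$, the direction is not uniform on a set. The next lemma brings the example into the model of [6]. A *belt* is a set of unit vectors $u$ defined by requiring $\langle e,u\rangle$ to lie in an interval.

**Lemma B.2.** *Let $g\le M$ be a continuous probability density with respect to $\sigma$, depending only on $\langle e,u\rangle$. There are random finite unions of belts $\Omega_N$, with $\sigma(\Omega_N)=1/M$, having the following properties as $N\to\infty$.*

*(i) For fixed $n$, the law of $n$ independent uniform points of $\Omega_N$, averaged over $\Omega_N$, converges to $(g\sigma)^{\otimes n}$ in total variation.*

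*(ii) The first two moments of the uniform law on $\Omega_N$ converge to those of $g\sigma$, uniformly over the realizations of $\Omega_N$.*

*Proof.* The function $t(u)=\sigma\{u':\langle e,u'\rangle\le\langle e,u\rangle\}$ is uniform on $[0,1]$ under $\sigma$. For $1\le j\le N$, let $C_j=\{j-1\le Nt<j\}$, and let $g_j$ be the mean of $g$ on $C_j$. Take $\omega_1,\dots,\omega_N$ independent and uniform on $[0,1]$. Put a point $u\in C_j$ in $\Omega_N$ when the fractional part of $Nt(u)+\omega_j$ is less than $g_j/M$.

Then $\sigma(\Omega_N\cap C_j)=g_j/(NM)$ for every realization. So the uniform law on $\Omega_N$ has density $M\mathbf 1_{\Omega_N}$, and it gives each $C_j$ the same mass as $g\sigma$ does. Both laws are invariant under the orthogonal maps fixing $e$, and the widths of the cells tend to zero. This proves (ii).

If $u_1,\dots,u_n$ lie in distinct cells $C_{j_1},\dots,C_{j_n}$, then
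$$\mathbb E\prod_{i=1}^nM\mathbf 1_{\Omega_N}(u_i)=\prod_{i=1}^ng_{j_i}.$$
The averaged density therefore converges almost everywhere to $\prod_ig(u_i)$, and (i) follows from Scheffé's lemma. ∎

### Proof of Theorem 4.2

Take $M$ so large that $q_\pm$ satisfy [H1] and [H2] for all $\delta,\tau\in[0,1]$. Apply Lemma B.2 to their directional densities, keeping the centers $\pm\delta e$ and the radial law. This defines two priors on $\mathcal T(\mathcal G(k+\tau,\kappa))$. Let $Q_\pm^N$ be the corresponding laws of the sample. They converge to $q_\pm^{\otimes n}$ in total variation.

We now use Le Cam's two-point argument. For every $z$, we have $\|z-\delta e\|^2+\|z+\delta e\|^2\ge2\delta^2$. So the mean of the two Bayes risks of any estimator of $\mu$ is at least $\delta^2\big(1-d_{TV}(Q_+^N,Q_-^N)\big)$. Moreover, $d_{TV}(q_+^{\otimes n},q_-^{\otimes n})\le\sqrt n\,\mathfrak h$. Hence every class $\mathcal Q$ which carries both priors for all large $N$ satisfies
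$$\mathcal R_n(\mathcal Q)\ge\delta^2\,(1-\sqrt n\,\mathfrak h).\tag{B.1}$$

Take $\tau=0$. Let $j=2$ if $k>4$ and $j=1$ otherwise, so that $k>2j$. Choose $\delta=c\,n^{-1/(2+2j)}$ with $c$ small. By Lemma B.1(i), $\sqrt n\,\mathfrak h\le1/2$, and (B.1) gives the result. ∎

### Proof of Theorem 4.3

**The lower bound.** Take $k=d+p$ and $\kappa=1$ in Example 2.1, and $M$ as in the previous proof. Set
$$m(P)=1-\beta\,\lambda_{\max}\big(I_d-\mathbb E[UU^T]\big)-2\|\mathbb EU\|^2.$$
The inequality $2|a\langle v,\mathbb EU\rangle|\le a^2/2+2\|v\|^2\|\mathbb EU\|^2$ shows that $\lambda_{\min}(\Gamma_\theta)\ge\min\{1/2,m(P)\}$.

Under $q_\pm$ we have $\beta=(k+\tau)/(k+\tau-1)$, and $s=\langle e,U\rangle$ has a density proportional to $(1-s^2)^{(k-3)/2}\exp(\mp\delta s)$. Thus $\|\mathbb EU\|=O(\delta)$ and, by parity, $\mathbb E[s^2]=1/k+O(\delta^2)$.

The other eigenvalues of $\mathbb E[UU^T]$ equal $(1-\mathbb E[s^2])/(d-1)$. This is at least $1/k-O(\delta^2)$, because $k\ge d$. Therefore
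$$m(q_\pm)\ge1-\beta\Big(1-\frac1k\Big)-C_1\delta^2=\frac\tau{k(k+\tau-1)}-C_1\delta^2\ge\frac\tau{k^2}-C_1\delta^2.$$

Let $\lambda_0=1/(3k^2)$. For $\lambda\in[0,\lambda_0]$, set
$$\lambda'=\max\{\lambda,\lambda_0n^{-1/3}\},\qquad\tau=3k^2\lambda',\qquad\delta=\frac c{\sqrt n\,\lambda'}.$$
Then $\tau\le1$ and $\delta^2\le c^2\lambda_0^{-3}\lambda'$. For $c$ small, we have $\delta\le1$ and $m(q_\pm)\ge2\lambda'$. By Lemma B.1(ii), we also have $n\mathfrak h^2\le Cn\lambda'^2\delta^2=Cc^2\le1/4$.

By Lemma B.2(ii), for large $N$ all the laws carried by the two priors satisfy $m(P)\ge\lambda'$. They therefore belong to $\mathcal T_\lambda$. Now (B.1) gives $\mathcal R_n(\mathcal T_\lambda)\ge c^2/(2n\lambda'^2)$, which is the announced bound.

To justify Remark 4.1, it remains to check Assumption [A3] of [6] for these laws. It asks for $R_\mu,R_r>0$ and $A\in(\|\mathbb EU\|^2,1)$ such that
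$$\sup_{\|z-\mu\|\le R_\mu}\lambda_{\max}\Big(\mathbb E\Big[\frac{I_d-u_zu_z^T}{\rho_z}\Big]\Big)<\frac{1-\|\mathbb EU\|^2/A}{r^\star+\frac32R_r}.$$
The matrix is continuous in $z$, since $X$ has a bounded density. So the condition follows from $m(P)>0$, by taking $R_\mu,R_r$ small and $A$ close to $1$.

**The upper bound.** Let $P\in\mathcal P_\lambda$. Away from the data points,
$$\nabla V_n(z)=-\operatorname{Cov}_{P_n}(\rho_z,u_z),$$
$$\nabla^2V_n(z)=I_d-(P_nu_z)(P_nu_z)^T-(P_n\rho_z)\,P_n\Big[\frac{I_d-u_zu_z^T}{\rho_z}\Big].$$
At $z=\mu$, with $P$ in place of $P_n$, the gradient is $0$. The Hessian is then the Schur complement $H$ of the last diagonal entry of $\Gamma_\theta$, and $H\ge\lambda I_d$. Set
$$\xi_n=Z_n+\|\nabla V_n(\mu)\|+\|\nabla^2V_n(\mu)-H\|+1/n.$$
The gradient and the Hessian at $\mu$ are polynomials of degree two in empirical means of variables with bounded fourth moments. Hence $\mathbb E[\xi_n^2]\le C/n$.

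Let $Y_n=P_n(R+R^{-3})$. Since $p\ge6$, Chebyshev's inequality gives $\mathbb P(Y_n>2M+1)\le C/n$. The error on $\mu$ is at most $K$ on $E_n$. At a cost $C/n$ in the risk, we may therefore work on $E_n\cap\{Y_n\le2M+1\}$.

Write $\widetilde\mu_n=\mu+\delta v$ with $\|v\|=1$ and $0\le\delta\le K$. We have $J_n(\widetilde\mu_n)\le J_n(\mu)+1/n\le3\xi_n$. Thus $\Delta_P(\widetilde\mu_n)\le6\xi_n$, and Proposition 3.1(i) gives
$$\delta^3\le C\xi_n.\tag{B.2}$$
Moreover, the function $h(t)=V_n(\mu+tv)$ satisfies
$$|h'(0)|+|h'(\delta)|\le4\xi_n,\qquad h''(0)+h''(\delta)\ge\lambda-4\xi_n.\tag{B.3}$$

Let $F(t)=P_n\|X-\mu-tv\|$. Since $h+F^2/2$ is a quadratic polynomial,
$$\frac\delta2\big(h''(0)+h''(\delta)\big)=h'(\delta)-h'(0)+\mathcal S(F),\tag{B.4}$$
where
$$\mathcal S(F)=\big[FF'\big]_0^\delta-\frac\delta2\Big((F'^2+FF'')(0)+(F'^2+FF'')(\delta)\Big).$$

We claim that $\mathcal S(F)\le C\delta^3$. Write $F=F_1+F_2$, where $F_2$ collects the observations with $R_i\le2\delta$. Their total weight is at most $8\delta^3Y_n$. At $t=0$ and $t=\delta$ we therefore have
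$$0\le F_2\le C\delta^3,\qquad|F_2'|\le C\delta^3,\qquad F_1''\ge0,\qquad F_2''\ge0.$$
So replacing $F$ by $F_1$ changes $FF'$ and $F'^2$ by at most $C\delta^3$, and does not increase $FF''$. Hence $\mathcal S(F)\le\mathcal S(F_1)+C\delta^3$.

If $R_i>2\delta$, the $j$-th derivative of $t\mapsto\|X_i-\mu-tv\|$ is bounded on $[0,\delta]$ by $CR_i^{1-j}$, for $0\le j\le4$. So $F_1$ and its first four derivatives are bounded by $CY_n$. As $\mathcal S(F_1)$ is the error of the trapezoidal rule for $\int_0^\delta(F_1^2/2)''$, it is at most $C\delta^3$. This proves the claim.

From (B.2), (B.3) and (B.4) we obtain $\lambda\delta\le C\xi_n$. Together with (B.2), this gives
$$\delta^2\le C\min\{\xi_n^{2/3},\ \xi_n^2/\lambda^2\}.$$
We take expectations, and treat the radius as in Theorem 4.1. The additional terms $C/n$ are absorbed in the bound, because $\lambda\le1$. ∎
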